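# Minimax Rates for the Last Iterate of Online Learning with Non-convex Error Entropy Losses

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning, Minimum error entropy, Non-convex loss, Last iterate, Minimax rates, Mirror descent

## Abstract

Lei and Zhou (2017) asked whether their analysis of online composite mirror descent extends to the non-convex losses of the minimum error entropy (MEE) principle. We give such an extension, and show that much faster rates hold in Hilbert spaces. With a fixed bandwidth and no moment condition on the noise, the last iterate of plain online gradient descent for MEE attains the minimax rate $O(T^{-\frac{2r}{2r+s}})$, without logarithmic factors, for every regularity $\frac12\le r\le1$ and every capacity $0<s\le1$. The same holds for a large class of even losses under symmetric noise. In dimension $d$ the error is of order $d/T$ up to logarithms, however ill-conditioned the inputs are. We also identify the leading term of the last iterate. The proofs combine a three-norm Lyapunov function with a martingale representation in which symmetry cancels the mean of the whole nonlinearity.

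## 1 Introduction

Online gradient descent and its mirror versions process one example per step. For convex losses, Lei and Zhou (2017) proved that the last iterate of online composite mirror descent has excess risk $O(T^{-\frac12}\log T)$, and they proposed extending this to non-convex losses, in particular those of the MEE principle. These losses are attractive because they ignore gross outliers. The usual online analyses, however, let the bandwidth grow with $T$ until the loss is essentially quadratic, which gives up this robustness. This paper shows that the bandwidth can stay fixed at no cost in the rate.

Let $\mathcal W$ be a separable Hilbert space, for instance a reproducing kernel Hilbert space. Let $z_t=(x_t,y_t)$ be independent copies of $z=(x,y)\in\mathcal W\times\mathbb R$, with $\|x\|\le1$. For a loss $\phi(y,a)$ with derivative $\phi'$ in $a$, **online gradient descent** is
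$$w_1=0,\qquad w_{t+1}=w_t-\eta_t\phi'(y_t,\langle w_t,x_t\rangle)x_t,\qquad 1\le t\le T.\tag{1.1}$$

**Example 1 (MEE).** We observe independent examples $\tilde y_i=\langle w^*,\tilde x_i\rangle+\tilde\varepsilon_i$ from a common law, where $\|\tilde x_i\|\le\frac12$ and $\tilde\varepsilon_i$ is independent of $\tilde x_i$. MEE with a Gaussian window of bandwidth $\sigma$ applies the loss
$$\ell_\sigma(u)=-\sigma^2e^{-u^2/(2\sigma^2)}$$
to the difference of two residuals (Hu et al., 2015). Its online version on disjoint pairs is (1.1) with
$$x_t=\tilde x_{2t}-\tilde x_{2t-1},\qquad y_t=\tilde y_{2t}-\tilde y_{2t-1},\qquad\phi(y,a)=\ell_\sigma(a-y).$$

**Example 2 (robust regression).** Let $y=\langle w^*,x\rangle+\varepsilon$, where the law of $\varepsilon$ given $x$ is symmetric and may depend on $x$. Take $\phi(y,a)=\ell(a-y)$ with an even function $\ell$, such as the correntropy loss $\ell_\sigma$ or $\log\cosh$.

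Put $\Sigma=\mathbb E[x\otimes x]$ and $\|w\|_\Sigma^2=\mathbb E_x\langle w,x\rangle^2$. We measure the error by $\|w-w^*\|_\Sigma^2$. In Example 1 this is $2\operatorname{Var}\langle w-w^*,\tilde x\rangle$, the usual criterion for MEE. The effective dimension is $\mathcal N(\lambda)=\operatorname{Tr}\,\Sigma(\Sigma+\lambda I)^{-1}$.

**Assumption 1.** For some $r\in[\frac12,1]$, $s\in(0,1]$, $Q>0$ and $w^\circ\in\mathcal W$, we have $w^*=\Sigma^{r-\frac12}w^\circ$ and $\mathcal N(\lambda)\le Q\lambda^{-s}$ for $0<\lambda\le1$.

Under this assumption we use the step sizes
$$\eta_t=\eta_0\,T^{\frac1{2r+s}-1}\Big(1-\frac{t-1}T\Big)^{1/s}.\tag{1.2}$$
For MEE our main result reads as follows.

**Theorem 1.** *Consider Example 1 under Assumption 1. Suppose that one of the following holds.*

*(i) The law of the noise is unimodal, and $\sigma>0$ is arbitrary.*

*(ii) The law of the noise is arbitrary, and $\sigma\ge2(\|w^*\|+1+\operatorname{median}|\tilde\varepsilon_1-\tilde\varepsilon_2|)$.*

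*Then for every sufficiently small $\eta_0>0$, the step sizes (1.2) give*
$$\mathbb E\|w_{T+1}-w^*\|_\Sigma^2=O\big(T^{-\frac{2r}{2r+s}}\big).$$

The noise here need not be symmetric, have a density, or have any finite moment. No estimator has a better rate over the classes in Assumption 1, even for Gaussian noise (Caponnetto & De Vito, 2007; Blanchard & Mücke, 2018). This lower bound also covers Example 1, since multiplying each example by a random sign centers the inputs.

## 2 Main Results

Our general conditions concern the functions
$$\psi(z,u)=\phi'(y,\langle w^*,x\rangle+u),\qquad m(x,u)=\mathbb E[\psi(z,u)\mid x].$$
Primes on $m$ denote derivatives in $u$.

**Assumption 2.** The function $\phi'(y,\cdot)$ is bounded by 1 and 1-Lipschitz. The function $m(x,\cdot)$ is three times differentiable, with $|m''|,|m'''|\le1$. For some $\mu>0$ and $B\ge\|w^*\|+1$,
$$u\,m(x,u)\ge\mu u^2\qquad\text{for }|u|\le B.$$

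The bounds by 1 are a normalization, since dividing the loss by a constant only rescales the step sizes. Neither the loss nor the risk needs to be convex. The assumption gives $m(x,0)=0$ and $h(x):=m'(x,0)\in[\mu,1]$. Hence the operator $H=\mathbb E[h(x)\,x\otimes x]$ satisfies
$$\mu\Sigma\preceq H\preceq\Sigma\preceq I,$$
and the excess risk $F(w)=\mathbb E[\phi(y,\langle w,x\rangle)-\phi(y,\langle w^*,x\rangle)]$ is at most $\frac12\|w-w^*\|_\Sigma^2$.

**Assumption 3.** We have $\phi(y,a)=\ell(a-y)$ with $\ell$ even, and the law of $\varepsilon=y-\langle w^*,x\rangle$ given $x$ is symmetric.

In Example 1 this is automatic, because $\varepsilon$ is a difference of two independent copies. For positive step sizes and $\theta\ge1$, write
$$\eta=\max_t\eta_t,\qquad\Lambda=\log(eT),\qquad\tau_t=1+\sum_{k=t+1}^T\eta_k,\qquad\tau=\tau_0,$$
$$|w|_\theta=\|(\Sigma+\theta^{-1}I)^{-\frac12}w\|,\qquad\mathcal V=\sum_{t=1}^T\frac{\eta_t^2\,\mathcal N(1/\tau_t)}{\tau_t^2}.$$

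**Theorem 2.** *Under Assumptions 2 and 3 there are $c,C>0$, depending only on $\mu$ and $B$, such that whenever*
$$\eta\,\big(\mathcal N(1/\tau)+\Lambda^5\big)\le c,\tag{2.1}$$
*the last iterate of (1.1) satisfies*
$$\mathbb E\|w_{T+1}-w^*\|_\Sigma^2\le C\big(\tau^{-2}|w^*|_\tau^2+\mathcal V+T^{-2}\big).$$

**Corollary 3.** *Under Assumptions 1–3, the step sizes (1.2) with sufficiently small $\eta_0$ give $\mathbb E\|w_{T+1}-w^*\|_\Sigma^2=O(T^{-\frac{2r}{2r+s}})$.*

For least squares, capacity-dependent bounds are known for averaged iterates (Dieuleveut & Bach, 2016). Step sizes that decay toward the horizon are known to control the last iterate (Ge et al., 2019; Wu et al., 2022). These arguments use the linearity of the recursion.

The closest result for non-convex losses is due to Guo et al. (2024); see also (Wang & Hu, 2019) for online MEE. Guo et al. obtain the prediction rate $O(T^{-\frac{2r}{2r+1}}\log T)$ for the last iterate, and capacity-dependent rates in the norm of $\mathcal W$. They allow every $r>0$ for prediction and need no symmetry, but they require bounded outputs and a bandwidth growing polynomially in $T$. Fixed bandwidths have been analyzed for global empirical minimizers (Fan et al., 2016; Feng & Ying, 2020).

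Other optimal one-pass results for non-quadratic losses change the algorithm. Bai et al. (2025) project gradients onto growing subspaces and assume local strong convexity of the loss. Chen et al. (2026) use inner and outer loops for strongly convex losses. To our knowledge, Corollary 3 is the first to give minimax prediction rates at every capacity for the unmodified algorithm (1.1) with a fixed non-quadratic loss.

Our results have limits as well. The step sizes depend on $T$, $r$ and $s$, nonsmooth losses are excluded, and $C$ can be exponentially large in $B$ and $1/\mu$.

### 2.1 Finite dimensions without a condition number

**Corollary 4.** *Let $\mathcal W=\mathbb R^d$ and let Assumptions 2 and 3 hold. With $\eta_t=c(d+\Lambda^5)^{-1}e^{-(t-1)\Lambda/T}$,*
$$\mathbb E\|w_{T+1}-w^*\|_\Sigma^2\le C\,\frac{d\Lambda^2+\Lambda^6}T,$$
*where $c$ and $C$ depend only on $\mu$ and $B$.*

No eigenvalue of $\Sigma$ appears, even in lower-order terms. Up to logarithms, this extends the least squares bound of Bach and Moulines (2013) to non-convex losses. For comparison, the bound of Pesme and Flammarion (2020) for the absolute loss assumes Gaussian inputs and has lower-order terms involving the smallest eigenvalue.

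### 2.2 The leading term of the last iterate

Define a linear recursion by
$$\hat w_1=0,\qquad\hat w_{t+1}=\hat w_t-\eta_t\big[H(\hat w_t-w^*)-\ell'(\varepsilon_t)x_t\big].$$

**Theorem 5.** *In the setting of Corollary 3, if $\frac12<r<1$, then*
$$\mathbb E\|w_{T+1}-\hat w_{T+1}\|_\Sigma=O\big(\Lambda^{-1}T^{-\frac r{2r+s}}\big).$$

The remainder is negligible on the minimax scale. If $\varepsilon$ is independent of $x$, then $h$ is constant and $\hat w_t$ is the linearized least squares recursion with steps $h\eta_t$ and noise variance $\mathbb E[\ell'(\varepsilon)^2]/h^2$. This is the classical variance of an M-estimator. Theorem 5 is thus an online counterpart of the pseudo-data principle of Cox (1983).

### 2.3 Online composite mirror descent

In this subsection $\mathcal W=\mathbb R^d$ carries an arbitrary norm, and $\|x\|_*\le1$ in the dual norm. Let $\Psi$ be differentiable and 1-strongly convex, with Bregman distance $D_\Psi$. Let the regularizer $\mathcal R\ge0$ be convex and 1-Lipschitz. Starting from $w_1=0$, set
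$$w_{t+1}=\arg\min_w\ \eta_t\langle w,\phi'(y_t,\langle w_t,x_t\rangle)x_t\rangle+\eta_t\mathcal R(w)+D_\Psi(w,w_t).\tag{2.2}$$

**Theorem 6.** *Let Assumption 2 hold with $B^2\ge2D_\Psi(w^*,0)+6$, and let $\mathcal R(w^*)\le\sqrt{\Lambda/T}$. With $\eta_t=\frac{T+1-t}{4BT\sqrt{T\Lambda}}$, the last iterate of (2.2) satisfies*
$$2\,\mathbb EF(w_{T+1})\le\mathbb E\|w_{T+1}-w^*\|_\Sigma^2\le C\sqrt{\Lambda/T},$$
*where $C$ depends only on $\mu$ and $B$.*

This is a non-convex counterpart of Theorem 1 in (Lei & Zhou, 2017), whose bound contains $\mathcal R(w^*)$ as an additive term. It does not need symmetry.

## 3 Ideas and Novelty in the Analysis

Let $\mathcal A_t$ be the σ-algebra generated by $z_1,\dots,z_{t-1}$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal A_t]$. Put
$$\theta_{t,n}=1+\sum_{k=t}^{n-1}\eta_k,\qquad\Pi_{t,n}=\prod_{k=t}^{n-1}(I-\eta_kH),\qquad\delta=c_1\Lambda^{-2}.$$
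Thus $\tau_t=\theta_{t+1,T+1}$. We first choose $c_1$ small and then choose $c$ in (2.1) small, both in terms of $\mu$ and $B$. In particular $2\delta+\eta\le\mu/2$. Constants $C$ depend only on $\mu$ and $B$, and not on $c_1$ or $c$. Lemmas 7–9 assume the conditions of Theorem 2.

One could compare (1.1) directly with its linearization. But predictions fluctuate on the scale $\sqrt\eta$, so bounding the cubic remainder in absolute value costs about $\eta^3$. For $r=\frac12$ that approach stops at $T^{-\frac34}$. Our error decomposition keeps the nonlinearity inside the fluctuation instead.

Let $[u]$ be the projection of $u$ onto $[-\delta,\delta]$, and set
$$\tilde\psi(z,u)=\psi(z,[u])+h(x)(u-[u]).$$
Define the *fluctuation* $\xi_t$ and the *transient* $\zeta_t$ by $\xi_1=0$, $\zeta_1=-w^*$ and
$$\xi_{t+1}=\xi_t-\eta_t\tilde\psi(z_t,\langle\xi_t,x_t\rangle)x_t,\tag{3.1}$$
$$\zeta_{t+1}=\zeta_t-\eta_t\big(\psi(z_t,u_t+\langle\zeta_t,x_t\rangle)-\psi(z_t,u_t)\big)x_t,\qquad u_t=[\langle\xi_t,x_t\rangle].\tag{3.2}$$
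By induction, $w_t-w^*=\xi_t+\zeta_t$ for all $t\le T+1$ on the event
$$\Omega_1=\{|\langle\xi_t,x_t\rangle|\le\delta\text{ for all }t\le T\}.$$

The first lemma controls both the transient and the difference of two solutions of (3.1). Its proof uses a time-weighted sum of norms, a device familiar from parabolic regularity theory.

**Lemma 7.** *Let $1\le t\le n\le T+1$ and $\kappa\in\{0,1\}$. Let $\Delta_t$ be deterministic and $\Delta_{k+1}=\Delta_k-\eta_kg_kx_k$, where $g_k$ is $\mathcal A_{k+1}$-measurable. With $v_k=\langle\Delta_k,x_k\rangle$, suppose that*
$$|g_k|\le|v_k|,\qquad\big|\mathbb E[g_k\mid\mathcal A_k,x_k]-h(x_k)v_k\big|\le\delta|v_k|+\kappa v_k^2.$$
*Then, with $\theta=\theta_{t,n}$,*
$$\mathbb E\Big[e^{-C\kappa\sum_{k=t}^{n-1}\eta_k\|\Delta_k\|_\Sigma^2}\big(\theta\|\Delta_n\|^2+\theta^2\|\Delta_n\|_\Sigma^2\big)\Big]\le C|\Delta_t|_\theta^2.\tag{3.3}$$
*If $\kappa=0$, then also $\sum_{k=t}^{n-1}\eta_k\mathbb E\|\Delta_k\|_\Sigma^2\le C\|\Delta_t\|^2$.*

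The second lemma is where symmetry enters. For general non-quadratic losses, stochastic gradient iterates carry a bias of order $\eta$ (Dieuleveut et al., 2020). Here the law of $(\xi_t)$ is invariant under a change of sign. The accumulated nonlinearity therefore has mean exactly zero, and Lemma 7 bounds its martingale increments. Controlling such increments by coupling is a standard method for contractive chains (Joulin & Ollivier, 2010). The estimate (3.3) replaces the uniform contraction, which is unavailable here.

**Lemma 8.** *Let $\hat\xi=-\sum_{t=1}^T\eta_t\psi(z_t,0)\Pi_{t+1,T+1}x_t$. Then*
$$\mathbb P(\Omega_1^c)\le T^{-4},\qquad\mathbb E\|\hat\xi\|_\Sigma^2\le C\mathcal V,\qquad\mathbb E\|\xi_{T+1}-\hat\xi\|_\Sigma^2\le C\delta^2\mathcal V.$$

The price of non-convexity is the exponential weight in (3.3). The next lemma keeps this weight bounded below.

**Lemma 9.** *Let $\chi_n$ be the indicator that $\|\zeta_j\|^2+\mu\sum_{k<j}\eta_k\|\zeta_k\|_\Sigma^2\le\|w^*\|^2+1$ for all $j\le n$. Then $\mathbb P(\chi_{T+1}=0)\le T^{-4}$.*

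For mirror descent the same mechanism appears as a self-bounding property. In (Lei & Zhou, 2017) function values control gradients. Here the excess risk controls the failure of convexity.

**Lemma 10.** *In the setting of Section 2.3, under Assumption 2, all $u,w$ in the ball $\mathcal B=\{w:\|w-w^*\|\le B\}$ satisfy*
$$F(u)\ge F(w)+\langle u-w,\nabla F(w)\rangle-CF(w)\|u-w\|^2.$$

The four lemmas are proved in the Appendix.

## 4 Proving Main Results

We begin with elementary estimates. The norm $|w|_\theta$ is nondecreasing in $\theta$, and $\mathbb E|x|_\theta^2=\mathcal N(1/\theta)$. For $\alpha,\alpha'\in[0,1]$,
$$\sum_{k=t}^{n-1}\eta_k\,\theta_{t,k}^{-\alpha}\,\theta_{k+1,n}^{-\alpha'}\le4\Lambda\,\theta_{t,n}^{1-\alpha-\alpha'}.\tag{4.1}$$
Indeed, comparison with an integral bounds each of $\sum_k\eta_k/\theta_{t,k}$ and $\sum_k\eta_k/\theta_{k+1,n}$ by $2\Lambda$. Since $\theta_{t,k}+\theta_{k+1,n}\ge\theta_{t,n}$, this gives the case $\alpha=\alpha'=1$. The other cases follow from $\theta_{t,k},\theta_{k+1,n}\le\theta_{t,n}$.

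Next let $\Pi=\Pi_{t,n}$ and $\theta=\theta_{t,n}$. Then
$$0\preceq\Pi^2\preceq\Pi\preceq(I+(\theta-1)H)^{-1}\preceq C(I+\theta\Sigma)^{-1}.$$
Thus $\Sigma^{\frac12}\Pi\Sigma^{\frac12}$ has norm at most $C/\theta$ and trace at most $C\mathcal N(1/\theta)/\theta$. Consequently, for any vector $w$ and scalar function $f$,
$$\|\Pi w\|_\Sigma^2\le\frac{C\|w\|^2}\theta,\qquad\|\Pi\,\mathbb E[f(x)x]\|_\Sigma\le\frac{C\|f\|_{L^2}}\theta,\qquad\mathbb E\|\Pi x\|_\Sigma^2\le\frac{C\mathcal N(1/\theta)}{\theta^2}.\tag{4.2}$$

*Proof of Theorem 2.* Put $v_t=\langle\zeta_t,x_t\rangle$ and $g_t=\psi(z_t,u_t+v_t)-\psi(z_t,u_t)$. Then $|g_t|\le|v_t|$. The conditional mean of $g_t$ given $(\mathcal A_t,x_t)$ is $\bar g_t=m(x_t,u_t+v_t)-m(x_t,u_t)$. Since $|m''|\le1$,
$$|\bar g_t-m(x_t,v_t)|\le\delta|v_t|,\qquad|m(x_t,v_t)-h(x_t)v_t|\le v_t^2.\tag{4.3}$$
So Lemma 7 applies to $\zeta$ with $\kappa=1$. When $\chi_n=1$ we have $\sum_{k<n}\eta_k\|\zeta_k\|_\Sigma^2\le B^2/\mu$. Therefore
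$$\mathbb E\big[\chi_n\big(\theta\|\zeta_n\|^2+\theta^2\|\zeta_n\|_\Sigma^2\big)\big]\le C|w^*|_\theta^2,\qquad\theta=\theta_{1,n}.\tag{4.4}$$

On $\Omega=\Omega_1\cap\{\chi_{T+1}=1\}$ we have $w_{T+1}-w^*=\xi_{T+1}+\zeta_{T+1}$. By Lemma 8 and (4.4), this event contributes at most $C(\mathcal V+\tau^{-2}|w^*|_\tau^2)$. Its complement has probability at most $2T^{-4}$, and $\|w_{T+1}-w^*\|\le B+T$ always holds. So the complement contributes at most $CT^{-2}$. □

*Proof of Corollary 3.* Here $\tau\asymp\eta T=\eta_0T^{\frac1{2r+s}}$. Since $2r\ge1$,
$$\eta\,\mathcal N(1/\tau)\le Q\big(\eta+(\eta T)^{1+s}/T\big)\le Q(\eta_0+\eta_0^{1+s}).$$
Since $2r+s>1$, the quantity $\eta\Lambda^5/\eta_0$ is bounded in $T$. Hence (2.1) holds for small $\eta_0$.

The spectral theorem gives
$$|w^*|_\theta^2\le\theta^{2-2r}\|w^\circ\|^2,\tag{4.5}$$
so the first term in Theorem 2 is $O(\tau^{-2r})=O(T^{-\frac{2r}{2r+s}})$. For $j=T+1-t$ we have $\eta_t=\eta(j/T)^{1/s}$ and $\tau_t\ge\sum_{k\ge t}\eta_k\ge j\eta_t/(1+1/s)$. Therefore
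$$\mathcal V\le Q\sum_t\eta_t^2\tau_t^{s-2}=O\Big(\frac{\eta^s}T\sum_{j=1}^Tj^{s-1}\Big)=O\Big(\frac{(\eta T)^s}T\Big)=O\big(T^{-\frac{2r}{2r+s}}\big).\qquad□$$

*Proof of Theorem 1.* Assumption 3 holds, and the first four derivatives of $\ell_\sigma$ are bounded. Let $B=\|w^*\|+1$ and $m(u)=\mathbb E\,\ell_\sigma'(u-\varepsilon)$. It suffices to bound $m(u)/u$ away from zero for $0<|u|\le B$, because Corollary 3 then applies after normalizing the loss.

In case (i), the difference of two independent copies of a unimodal variable is unimodal (Hodges & Lehmann, 1954). By Khintchine's theorem, $\varepsilon$ is then uniform on $[-a,a]$ given some random $a\ge0$. Hence
$$m(u)=\mathbb E\Big[e^{-\frac{u^2+a^2}{2\sigma^2}}\,\frac{\sinh(ua/\sigma^2)}{a/\sigma^2}\Big],\qquad\frac{m(u)}u\ge\mathbb E\,e^{-\frac{B^2+a^2}{2\sigma^2}}>0,$$
where the quotient is read as $u$ when $a=0$.

In case (ii), note that $\ell_\sigma''(u)=(1-u^2/\sigma^2)e^{-u^2/(2\sigma^2)}$ is at least $-\frac12$ everywhere and at least $0.66$ for $|u|\le\sigma/2$. For $|u|\le B$ we have $\mathbb P(|u-\varepsilon|\le\sigma/2)\ge\frac12$. So $m'(u)\ge0.08$ on this interval, and $m(0)=0$. □

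*Proof of Corollary 4.* Since $\mathcal N\le d$, condition (2.1) holds. Summing the geometric series gives $\sum_{k\ge t}\eta_k\ge\eta_tT/\Lambda-1$, and so $2\tau_t\ge\eta_tT/\Lambda$. Hence $\mathcal V\le4d\Lambda^2/T$, while $\tau^{-2}|w^*|_\tau^2\le B^2/\tau\le2B^2\Lambda/(\eta T)$. Now apply Theorem 2. □

*Proof of Theorem 5.* We have $\hat w_{T+1}-w^*=\hat\xi-\Pi_{1,T+1}w^*$. The complement of $\Omega$ contributes $O(T^{-3})$, and Lemma 8 gives $\mathbb E\|\xi_{T+1}-\hat\xi\|_\Sigma=O(\delta\tau^{-r})$. It remains to bound $\zeta_{T+1}+\Pi_{1,T+1}w^*$. On $\Omega$ this equals $-S_1-S_2$, where
$$S_1=\sum_k\chi_k\eta_k\Pi_{k+1,T+1}\big(g_kx_k-\mathbb E_k[g_kx_k]\big),$$
$$S_2=\sum_k\chi_k\eta_k\Pi_{k+1,T+1}\,\mathbb E_k\big[(\bar g_k-h(x_k)v_k)x_k\big].$$
By (4.4) and (4.5),
$$\mathbb E[\chi_k\|\zeta_k\|_\Sigma^2]=O(\theta_{1,k}^{-2r}),\qquad\mathbb E[\chi_k\|\zeta_k\|^2]=O(\theta_{1,k}^{1-2r}).$$
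The terms of $S_1$ are martingale differences. So (4.2) and (4.1) give
$$\mathbb E\|S_1\|_\Sigma^2=O\Big(\eta\sum_k\frac{\eta_k}{\theta_{1,k}\tau_k}\Big)=O(\Lambda/T).$$
For $S_2$, let $\alpha=\min(1,2r-\frac12)$, which exceeds $r$. By (4.2), (4.3), the Cauchy–Schwarz inequality and (4.1),
$$\mathbb E\|S_2\|_\Sigma\le C\sum_k\frac{\eta_k}{\tau_k}\mathbb E\big[\chi_k(\delta+\|\zeta_k\|)\|\zeta_k\|_\Sigma\big]=O\big(\delta\Lambda\tau^{-r}+\Lambda\tau^{-\alpha}\big).$$
Every contribution to $\mathbb E\|w_{T+1}-\hat w_{T+1}\|_\Sigma$ is therefore $O(\Lambda^{-1}\tau^{-r})$. □

*Proof of Theorem 6.* Write $G=F+\mathcal R$ and $\hat g_t=\phi'(y_t,\langle w_t,x_t\rangle)x_t$. For $w\in\mathcal B$, Assumption 2 gives
$$\tfrac\mu2\|w-w^*\|_\Sigma^2\le F(w)\le\tfrac12\|w-w^*\|_\Sigma^2,\qquad\langle w-w^*,\nabla F(w)\rangle\ge\mu F(w).\tag{4.6}$$
The optimality condition in (2.2) and the three-point identity give, for every $u$,
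$$D_\Psi(u,w_{t+1})-D_\Psi(u,w_t)\le\eta_t\big[\langle u-w_{t+1},\hat g_t\rangle+\mathcal R(u)-\mathcal R(w_{t+1})\big]-\tfrac12\|w_{t+1}-w_t\|^2.$$
Taking $u=w_t$ shows that $\|w_{t+1}-w_t\|\le2\eta_t$. Replacing $w_{t+1}$ by $w_t$ inside the bracket yields
$$D_\Psi(u,w_{t+1})-D_\Psi(u,w_t)\le\eta_t\big[\langle u-w_t,\hat g_t\rangle+\mathcal R(u)-\mathcal R(w_t)\big]+2\eta_t^2.\tag{4.7}$$

**Step 1: Localization.** Consider the martingale differences
$$\beta_t=\eta_t\mathbf 1_{\{w_t\in\mathcal B\}}\langle w^*-w_t,\hat g_t-\nabla F(w_t)\rangle,\qquad|\beta_t|\le2B\eta_t.$$
We have $\sum_t\eta_t^2\le1/(16B^2\Lambda)$. By the maximal Azuma inequality, the event $\Omega'$ that all partial sums of the $\beta_t$ are at most 1 has probability at least $1-T^{-2}$. On $\Omega'$, induction using (4.6) and (4.7) with $u=w^*$ shows that for all $n\le T+1$,
$$D_\Psi(w^*,w_n)+\mu\sum_{t<n}\eta_tG(w_t)\le D_\Psi(w^*,0)+3\le B^2/2,\qquad\text{and hence }w_n\in\mathcal B.\tag{4.8}$$

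**Step 2: One-step progress.** We combine the moving comparator of Zamani and Glineur (2025) with a Moreau-type envelope, as used for weakly convex problems by Davis and Drusvyatskiy (2019). Set
$$\bar\tau_t=\eta_T+\sum_{k=t}^T\eta_k,\qquad\Phi_t=\min_{u\in\mathcal B}\big\{G(u)+D_\Psi(u,w_t)/\bar\tau_t\big\}\ge0.$$
Suppose $w_t\in\mathcal B$, and let $u$ attain the minimum. Put $\alpha=\eta_t/\bar\tau_t$ and $u'=(1-\alpha)u+\alpha w_t$.

We have $G(u)\le\Phi_t\le G(w_t)$, so (4.6) gives $F(u')\le G(w_t)/\mu$. Applying Lemma 10 at the base point $u'$ to both $u$ and $w_t$, we get
$$G(u')\le(1-\alpha)G(u)+\alpha G(w_t)+C\alpha(1-\alpha)G(w_t)\|u-w_t\|^2.$$
Also $D_\Psi(u',w_t)\le(1-\alpha)D_\Psi(u,w_t)$ and $(1-\alpha)\|u-w_t\|^2\le2\bar\tau_{t+1}\Phi_t$. Use $u'$ as a test point in $\Phi_{t+1}$. Then (4.7) and Lemma 10 at $w_t$ give
$$\begin{aligned}\bar\tau_{t+1}\mathbb E_t\Phi_{t+1}&\le\bar\tau_tG(u')-\eta_tG(w_t)+D_\Psi(u',w_t)+C\eta_tG(w_t)\|u'-w_t\|^2+2\eta_t^2\\&\le\bar\tau_{t+1}\big(1+C\eta_tG(w_t)\big)\Phi_t+2\eta_t^2.\end{aligned}$$

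**Step 3: Summation.** Divide by $\bar\tau_{t+1}$. Multiply by $\exp(-C\sum_{k\le t}\eta_kG(w_k))$ and by the indicator of $w_1,\dots,w_t\in\mathcal B$. Taking expectations, summing over $t$ and using (4.8), we obtain
$$\mathbb E[\mathbf 1_{\Omega'}\Phi_{T+1}]\le C\Big(\mathcal R(w^*)+\frac{B^2}{\bar\tau_1}+\sum_t\frac{\eta_t^2}{\bar\tau_{t+1}}\Big)\le C\sqrt{\Lambda/T}.$$
The last step uses $\bar\tau_1\ge\eta T/2$ and $\eta_t^2/\bar\tau_{t+1}\le4\eta/T$. Since $G$ is 2-Lipschitz, $G(w_{T+1})\le\Phi_{T+1}+2\eta_T$. With (4.6), this bounds the error on $\Omega'$. The complement contributes at most $(B+2\sqrt T)^2T^{-2}$. □

## Appendix

### A Proof of Lemma 7

Write $\Delta=\Delta_k$, $q=\|\Delta_k\|_\Sigma^2$, $\theta_k=\theta_{t,k}$, $\omega_k=\theta_{k,n}-1$ and $\lambda=1/\theta$. For a bounded positive operator $S$, expanding the square gives
$$\begin{aligned}\mathbb E_k\langle\Delta_{k+1},S\Delta_{k+1}\rangle\le{}&\langle\Delta,S\Delta\rangle-2\eta_k\langle H\Delta,S\Delta\rangle+2\eta_k\delta\sqrt q\,\|S\Delta\|_\Sigma\\&+2\eta_k\kappa\min\big\{q\|S\Delta\|,\ \sqrt q\,\|\Delta\|\,\|S\Delta\|_\Sigma\big\}+\eta_k^2\,\mathbb E_k[v_k^2\langle x_k,Sx_k\rangle].\end{aligned}\tag{A.1}$$
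We apply this to three quadratic forms.

**Step 1.** Let $Y_k=\|\Delta_k\|^2$ and take $S=I$. Since $2\delta+\eta\le\mu/2$ and $2\sqrt{Y_k}\le\mu/2+2Y_k/\mu$,
$$\mathbb E_kY_{k+1}\le Y_k+\eta_k(-\mu q+C\kappa qY_k).\tag{A.2}$$
For $\kappa=0$, summing (A.2) proves the last assertion of the lemma.

**Step 2.** Take $S=(H+\lambda I)^{-1}$ and let $X_k=\langle\Delta_k,S\Delta_k\rangle$. Then
$$\langle H\Delta,S\Delta\rangle=Y_k-\lambda X_k,\qquad\|S\Delta\|_\Sigma^2\le X_k/\mu.$$
Since $S\preceq\mu^{-1}(\Sigma+\lambda I)^{-1}$ and $\lambda\ge1/\tau$, condition (2.1) gives
$$\eta\,\mathbb E_k[v_k^2\langle x_k,Sx_k\rangle]\le\eta\,\mathcal N(\lambda)Y_k/\mu\le Y_k/2.$$
By Young's inequality,
$$2\delta\sqrt{qX_k/\mu}\le\frac\mu2\theta_kq+\frac{C\delta^2X_k}{\theta_k},\qquad2\kappa\sqrt{qY_kX_k/\mu}\le\frac{Y_k}2+C\kappa qX_k.$$
Hence
$$\mathbb E_kX_{k+1}\le X_k+\eta_k\Big(-Y_k+\frac\mu2\theta_kq+C\Big(\lambda+\frac{\delta^2}{\theta_k}+\kappa q\Big)X_k\Big).\tag{A.3}$$

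**Step 3.** Let $P_k=H(I+\omega_kH)^{-1}$ and $Z_k=\langle\Delta_k,P_k\Delta_k\rangle$, so that $Z_k\le q$. Abbreviate
$$P=P_{k+1},\qquad\omega=\omega_{k+1},\qquad W=\langle\Delta,P\Delta\rangle,\qquad U=\langle H\Delta,P\Delta\rangle.$$
The identity $P-P_k=\eta_kP_kP$ gives $W\le Z_k+\eta_kU$ and $W\le2Z_k$. From $H=P+\omega HP$, $P\preceq H$ and $\|P\|\le(1+\omega)^{-1}$ we get
$$\mu q\le W+\omega U,\qquad\mu\|P\Delta\|_\Sigma^2\le\frac U{1+\omega},\qquad\|P\Delta\|^2\le\min\Big\{U,\frac W{1+\omega}\Big\}.$$
In particular $\mu q\|P\Delta\|^2\le2WU$. Now (A.1) with $S=P$ and Young's inequality give
$$\mathbb E_kZ_{k+1}\le Z_k+\eta_k\Big(-\frac U2+\frac{C(\delta^2+\eta)q}{1+\omega}+C\kappa qW\Big).$$
Substitute $\mu q\le W+\omega U$ in the middle term. Since $\delta^2+\eta$ is small, the resulting multiple of $U$ is absorbed, and
$$\mathbb E_kZ_{k+1}\le Z_k+C\eta_k\Big(\frac{\delta^2+\eta}{\theta_{k+1,n}}+\kappa q\Big)Z_k.\tag{A.4}$$

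**Step 4.** Set
$$V_k=X_k+\theta_kY_k+\tfrac\mu8\theta_k^2Z_k.$$
We have $\theta_{k+1}=\theta_k+\eta_k\le2\theta_k$ and $\theta_{k+1}^2-\theta_k^2\le3\eta_k\theta_k$. When (A.2)–(A.4) are combined, the terms $\pm\eta_kY_k$ cancel. The coefficient of $\eta_k\theta_kq$ is at most $\frac\mu2-\mu+\frac{3\mu}8<0$. Thus
$$\mathbb E_kV_{k+1}\le(1+a_k+C\kappa\eta_kq)V_k,\qquad a_k=C\eta_k\Big(\lambda+\frac{\delta^2}{\theta_{t,k}}+\frac{\delta^2+\eta}{\theta_{k+1,n}}\Big).$$
By (4.1) and $(\delta^2+\eta)\Lambda\le1$, we have $\sum_ka_k\le C$. The process
$$V_k\exp\Big(-\sum_{j=t}^{k-1}\big(a_j+C\kappa\eta_j\|\Delta_j\|_\Sigma^2\big)\Big)$$
is a supermartingale. Initially $V_t\le CX_t\le C|\Delta_t|_\theta^2$, because $H+\lambda I\preceq2I$. At the end $P_n=H$, so $V_n\ge\theta\|\Delta_n\|^2+\frac{\mu^2}8\theta^2\|\Delta_n\|_\Sigma^2$. This proves (3.3). □

### B Proof of Lemma 8

We use the Burkholder–Rosenthal inequality in the form of (Pinelis, 1994, Theorem 4.1). There is an absolute constant $C$ such that, for real martingale differences $\beta_t$ and $p\ge2$,
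$$\Big\|\sum_t\beta_t\Big\|_{L^p}\le C\sqrt p\,\Big\|\sum_t\mathbb E_t\beta_t^2\Big\|_{L^{p/2}}^{1/2}+Cp\,\big\|\max_t|\beta_t|\big\|_{L^p}.\tag{B.1}$$

**Step 1: Martingale representation.** The function $\tilde\psi(z,\cdot)$ is 1-Lipschitz, and $|\tilde\psi(z,u)|\le1+|u|$. Its conditional mean given $x$ is $h(x)u+\nu(x,u)$, where
$$\nu(x,u)=m(x,[u])-h(x)[u].$$
By Assumption 3, $m(x,\cdot)$ is odd, so $m''(x,0)=0$. Hence $\nu(x,\cdot)$ is odd and $\delta^2$-Lipschitz. Put $b(w)=\mathbb E_x[\nu(x,\langle w,x\rangle)x]$ and $\tilde\psi_t=\tilde\psi(z_t,\langle\xi_t,x_t\rangle)$.

Fix $n\le T+1$ and write $\Pi_k=\Pi_{k+1,n}$. Unrolling (3.1) gives
$$\xi_n=-\sum_{k<n}\eta_k\Pi_k\big(\tilde\psi_kx_k-\mathbb E_k[\tilde\psi_kx_k]\big)-\sum_{k<n}\eta_k\Pi_kb(\xi_k).$$
Changing the signs of all the $\varepsilon_k$ preserves the law of the sample and changes the signs of all the $\xi_k$. Since $b$ is odd, the second sum has mean zero.

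Let $\xi_k^{t,w}$ be the solution of (3.1) started from $w$ at time $t$, and put
$$J_t(w)=\sum_{k=t}^{n-1}\eta_k\Pi_k\,\mathbb E\,b(\xi_k^{t,w}).$$
By the Markov property, the Doob martingale of the second sum has increments $J_{t+1}(\xi_{t+1})-\mathbb E_tJ_{t+1}(\xi_{t+1})$. Therefore
$$\xi_n=-\sum_{t<n}(\gamma_t-\mathbb E_t\gamma_t),\qquad\gamma_t=\eta_t\tilde\psi_t\Pi_tx_t+J_{t+1}(\xi_{t+1})-J_{t+1}(\xi_t).\tag{B.2}$$

**Step 2: Sensitivity of $J_t$.** The difference $\Delta_k=\xi_k^{t,w}-\xi_k^{t,w'}$ satisfies the hypotheses of Lemma 7 with $\kappa=0$. So, with $\theta=\theta_{t,n}$,
$$\mathbb E\|\Delta_k\|_\Sigma\le\frac{C|w-w'|_\theta}{\theta_{t,k}},\qquad\sum_{k=t}^{n-1}\eta_k\mathbb E\|\Delta_k\|_\Sigma^2\le C\|w-w'\|^2.\tag{B.3}$$
The first of these bounds, together with (4.2) and (4.1), gives
$$\|J_t(w)-J_t(w')\|_\Sigma\le C\delta^2\Lambda\theta^{-1}|w-w'|_\theta.\tag{B.4}$$

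Now fix $f\in\mathcal W$ with $\|f\|\le1$. Summing the inequalities $\|\Pi_{k-1}f\|^2\le\|\Pi_kf\|^2-\mu\eta_k\|\Pi_kf\|_\Sigma^2$ gives
$$\sum_{k<n}\eta_k\|\Pi_kf\|_\Sigma^2\le1/\mu.\tag{B.5}$$
Moreover,
$$\begin{aligned}|\langle f,J_t(w)-J_t(w')\rangle|&\le\delta^2\sum_{k=t}^{n-1}\eta_k\|\Pi_kf\|_\Sigma\,\mathbb E\|\Delta_k\|_\Sigma\\&\le C\min\big\{\|w-w'\|,\ \delta^2\Lambda\theta^{-\frac12}|w-w'|_\theta\big\}.\end{aligned}\tag{B.6}$$
The first bound in the minimum follows from Cauchy–Schwarz, (B.3) and (B.5). The second follows from (4.2), (B.3) and (4.1).

**Step 3: The fluctuation is small at each input.** Let $p=5\Lambda$ and
$$A=\max_{n\le T+1}\ \sup_{\|f\|\le1}\|\langle f,\xi_n\rangle\|_{L^p}.$$
This is finite because $\|\xi_{t+1}\|\le2\|\xi_t\|+1$. By (B.6),
$$|\langle f,\gamma_t\rangle|\le\eta_t\big(1+|\langle\xi_t,x_t\rangle|\big)\varphi_t(x_t),$$
where $\varphi_t$ is the deterministic function
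$$\varphi_t(x)=|\langle\Pi_tf,x\rangle|+C\min\big\{1,\ \delta^2\Lambda\,\theta_{t+1,n}^{-\frac12}|x|_\tau\big\}\le C.$$
By (B.5), (4.1) and (2.1),
$$\sum_t\eta_t^2\,\mathbb E\varphi_t(x)^2\le C\eta+C\delta^4\Lambda^3\eta\,\mathcal N(1/\tau)\le C(\eta+\delta^4\Lambda^3).$$

Let $\beta_t=\langle f,\gamma_t-\mathbb E_t\gamma_t\rangle$. Since $x_t$ is independent of $\xi_t$, Minkowski's integral inequality gives
$$\|\mathbb E_t\beta_t^2\|_{L^{p/2}}\le(1+A)^2\eta_t^2\,\mathbb E\varphi_t(x)^2.$$
The same independence gives $\|\max_t|\beta_t|\|_{L^p}\le CT^{1/p}\eta(1+A)$. Apply (B.1) to (B.2) and take the supremum over $n$ and $f$. This yields
$$A\le C(1+A)\big(\sqrt{\eta\Lambda}+\delta^2\Lambda^2\big)\le C(1+A)\big(\sqrt c/c_1+c_1\big)\delta.$$
Choose $c_1$, and then $c$, so that the right-hand side is at most $(1+A)\delta/6$. Then $A\le\delta/5$. Markov's inequality gives $\mathbb P(|\langle\xi_t,x_t\rangle|>\delta)\le5^{-p}\le T^{-5}$, and so $\mathbb P(\Omega_1^c)\le T^{-4}$.

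**Step 4: Prediction error.** The terms of $\hat\xi$ are martingale differences, so (4.2) gives $\mathbb E\|\hat\xi\|_\Sigma^2\le C\mathcal V$.

Take $n=T+1$. Then $\xi_{T+1}-\hat\xi$ has the representation (B.2), with $\tilde\psi_t-\psi(z_t,0)$ in place of $\tilde\psi_t$ in the first term of $\gamma_t$. By Step 3,
$$\mathbb E[(\tilde\psi_t-\psi(z_t,0))^2\mid x_t]\le\delta^2,\qquad\mathbb E[\tilde\psi_t^2\mid x_t]\le4.$$
Orthogonality of the increments, (4.2) and (B.4) now give
$$\mathbb E\|\xi_{T+1}-\hat\xi\|_\Sigma^2\le C(\delta^2+\delta^4\Lambda^2)\sum_t\frac{\eta_t^2\,\mathcal N(1/\tau_t)}{\tau_t^2}\le C\delta^2\mathcal V.\qquad□$$

### C Proof of Lemma 9

Let $q_t=\|\zeta_t\|_\Sigma^2$ and $I_t=\|\zeta_{t+1}\|^2-\|\zeta_t\|^2$. Then $|I_t|\le3\eta_t\langle\zeta_t,x_t\rangle^2$. Whenever $\|\zeta_t\|\le B$, Assumption 2 and (4.3) give
$$\mathbb E_tI_t\le-(2\mu-2\delta-\eta)\eta_tq_t\le-\tfrac32\mu\eta_tq_t,\qquad\mathbb E_tI_t^2\le9\eta B^2\eta_tq_t.$$
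Take $\alpha=\mu/(18\eta B^2)$, so that $|\alpha I_t|\le1$ in this case. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ gives $\mathbb E_te^{\alpha I_t}\le e^{-\alpha\mu\eta_tq_t}$.

Put $L_n=\|\zeta_n\|^2-\|w^*\|^2+\mu\sum_{k<n}\eta_kq_k$. While $L_n\le1$ we have $\|\zeta_n\|\le B$. So $e^{\alpha L_n}$, stopped when $L_n$ first exceeds 1, is a supermartingale starting from 1. Hence $\mathbb P(\chi_{T+1}=0)\le e^{-\alpha}$, which is at most $T^{-4}$ by (2.1). □

### D Proof of Lemma 10

Fix $x$ and let $M(a)=\int_0^am(x,v)\,dv$. We claim that for $|a|,|a'|\le B$,
$$M(a')\ge M(a)+M'(a)(a'-a)-Ca^2(a'-a)^2.\tag{D.1}$$
Put $a_0=\mu^3/(6B)$. There are three cases.

- If $|a|>a_0$, then (D.1) follows from $|M''|\le1$, with $C=1/(2a_0^2)$.
- If $|a|\le a_0$ and $|a'|\le\mu$, it follows from the convexity of $M$ on $[-\mu,\mu]$, where $M''(v)\ge\mu-|v|$.
- If $|a|\le a_0$ and $|a'|>\mu$, then $M(a')\ge\mu^3/2=3Ba_0\ge M(a)+M'(a)(a'-a)$.

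Now take $a=\langle w-w^*,x\rangle$ and $a'=\langle u-w^*,x\rangle$, and integrate (D.1) over $x$. The lemma follows from $|a'-a|\le\|u-w\|$ and $\mathbb E\,a^2\le2F(w)/\mu$. □
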